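# A SUPERPOLYNOMIAL LOWER BOUND FOR GOMORY'S CUTTING-PLANE ALGORITHM ON MATCHING PROBLEMS WITH BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract :**

The algorithm of MINOUX solves the maximum weight matching problem on $N$ vertices with $O(N^2)$ specially chosen cuts. We show that no polynomial bound holds when the cuts are read from the simplex tableau by the classical rules of GOMORY. We construct graphs of degree at most 16, with integer weights at most 44 and a suitable numbering of the edges, on which GOMORY's lexicographic algorithm generates $2^{\Omega(N^{1/6}/\sqrt{\log N})}$ cuts. The bound holds for **every** choice of optimal bases and for both fractional and mixed-integer cuts, provided tight cuts are kept. The source row may be the first fractional one, or the first one with largest fractional part.

On these graphs the first $O(N)$ cuts are forced. They turn the optimal face into a relaxation of a prescribed instance of an NP-complete problem, which the algorithm must then refute by cutting planes.

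A second family, with weights of $O(N)$ bits, shows that with fractional cuts every source rule needs $2^{\Omega(N)}$ cuts if the optimal bases are chosen unfavourably.

## 1. - INTRODUCTION AND PROBLEM STATEMENT

Consider a simple graph $G=[X,U]$ with $N$ vertices and positive integer edge weights $w$. Write $\omega(i)$ for the set of edges at vertex $i$, and $x(U')$ for $\sum_{e\in U'}x_e$. With slack variables $s_i$, the maximum weight matching problem reads :

$$(MP)\qquad \text{Maximize } x_0=w.x\quad\text{subject to}\quad x(\omega(i))+s_i=1\ \ (i\in X),\quad x,s\ge0\text{ and integer.}$$

Its continuous relaxation is denoted by (CMP). By EDMONDS (1965), at most $N/2$ suitable odd-set inequalities bring the value of (CMP) down to that of (MP). The difficulty for a cutting-plane method lies in finding them.

HOLM (1979) observed that the fractional algorithm of GOMORY (1963) usually needs few cuts on (MP), and he conjectured that it is polynomial. MINOUX (1982), starting from this question, gave a procedure with $O(N^2)$ cuts which replaces the simplex tableau by shrinkings and network flows. Another line of work separates odd-set inequalities directly (PADBERG and RAO 1982, GRÖTSCHEL and HOLLAND 1985). BUNCH (1997) obtained a polynomial simplex-based method by choosing cuts and pivots together. CHANDRASEKARAN, VÉGH and VEMPALA (2016) obtained $O(N\log N)$ iterations with an arbitrary linear programming solver (see also CHEN et al. 2019). All these methods use the structure of matchings to select their cuts.

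As for GOMORY's own algorithm, MINOUX reports that HOLM found counterexamples to his conjecture, but he neither describes them nor states a growth rate. We have not seen these examples, and we do not claim the first disproof of the conjecture.

The lower bounds known to us for GOMORY's cuts are of two kinds. Some use a few variables and large coefficients (JEROSLOW and KORTANEK 1971, and recently arXiv:2612.37582). The others use programs which have no short cutting-plane proof at all (PUDLÁK 1997, DASH 2010). Neither kind applies to (MP) with bounded weights, where all the data are small and a proof with $N/2$ cuts always exists.

Moreover (CMP) is highly degenerate, and the cut obtained depends on which optimal basis is used. One might therefore hope that some pivoting rule makes GOMORY's algorithm as good as that of MINOUX. We address three questions :

- Question 1 : with its classical source rules, is GOMORY's algorithm polynomial on (MP) when the weights are bounded ?
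- Question 2 : if not, can it be made so by a better choice of optimal bases, or by the stronger mixed-integer cuts ?
- Question 3 : is there a source rule which makes the fractional algorithm polynomial on (MP), for general weights, whatever optimal bases are used ?

For the algorithm as specified in section 2, all three answers are negative.

In section 3 we associate a weighted graph with any instance of the rainbow matching problem, and we determine the first cuts of every run on this graph. In section 4 we show that the remainder of the run contains a cutting-plane refutation of the instance, if the instance has no solution (Theorem 2). Lower bounds on the length of proofs thus become applicable to a problem which itself has short proofs. This gives our main result (Theorem 4) and answers Questions 1 and 2. Section 5 answers Question 3 by an explicit example.

Apart from linear programming duality, the only result used without proof is PUDLÁK's bound for monotone real circuits (Theorem 3).

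## 2. - GOMORY'S ALGORITHM ON THE MATCHING PROBLEM

### 2.1. - Statement of the algorithm

The variables are ordered as follows : $x_0$, the edges according to a given numbering, the vertex slacks, the slacks of the cuts. A basis is *optimal* if it is primal and dual feasible.

**Algorithm 1**

*(a) Start from (CMP).*

*(b) Find the lexicographically largest optimal solution of the current program, and any optimal basis which defines it. If $x$ is integer, stop.*

*(c) Select a source variable $v$ of fractional value by one of two rules :*

- *(F) take the first one ;*
- *(L) take the first one among those with largest fractional part.*

*(d) Let $v+\sum_k a_kv_k=b$ be its tableau row, the $v_k$ being nonbasic, and let $\varphi=b-\lfloor b\rfloor$. With the integers $m_k$ given below, add the cut*

$$g=\sum_k\gamma_kv_k-\varphi\ \ge 0,\qquad \gamma_k=\max\Big\{a_k-m_k,\ \frac{\varphi}{1-\varphi}(m_k-a_k)\Big\},$$

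*with slack variable $g$. Discard at will any earlier cuts whose slack is positive at the current solution. Return to (b).*

In the *fractional version*, $m_k=\lfloor a_k\rfloor$.

In the *mixed-integer version* (GOMORY 1960), the slacks of cuts are continuous : they have $m_k=0$ and are never sources. For the other variables, $m_k=\lfloor a_k\rfloor$ if $a_k-\lfloor a_k\rfloor\le\varphi$, and $m_k=\lceil a_k\rceil$ otherwise.

A *run* is any execution of either version with either rule. In particular, the lexicographic dual simplex method with any choice of leaving variables produces a run.

### 2.2. - Two elementary properties

Reduced costs are signed so as to be nonnegative in an optimal basis. Like the tableau, they are unchanged when the equations are replaced by an equivalent system. We shall constantly use the following standard facts.

**Property 1 :** *A variable with positive value is basic and has zero reduced cost. A variable with positive reduced cost is nonbasic. A consequence of the equations which expresses a basic variable in terms of nonbasic ones is its tableau row.*

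**Property 2 :** *In step (d), put $\pi=v+\sum_km_kv_k-\lfloor b\rfloor$. Modulo the equations, both $g+\pi$ and $g+\frac{\varphi}{1-\varphi}(1-\pi)$ are nonnegative combinations of the $v_k$. In the fractional version, $g=-\pi$.*

proof : The row gives $\pi=\varphi-\sum_k(a_k-m_k)v_k$. The two expressions therefore have no constant term. The coefficients of $v_k$ in them are $\gamma_k-(a_k-m_k)$ and $\gamma_k-\frac{\varphi}{1-\varphi}(m_k-a_k)$. Both are nonnegative, and the first vanishes when $m_k=\lfloor a_k\rfloor$. □

## 3. - MATCHING PROBLEMS ON WHICH THE FIRST CUTS ARE FORCED

### 3.1. - Rainbow matchings and the graph $G(H)$

Let $H$ be a loopless graph with $h$ vertices, whose edges are partitioned into classes $E_1,\dots,E_m$. A *rainbow matching* is a matching with exactly one edge in each class, that is, an integer solution of :

$$R(H)\qquad z\ge0,\qquad z(E_j)=1\ \ (1\le j\le m),\qquad z(\omega(i))\le1\ \ (i\text{ a vertex of }H).$$

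Let $H^+$ be obtained by adding two loops to each class, each loop at a new vertex. We build a simple weighted graph $G(H)$.

Each vertex $i$ of $H^+$ becomes the apex of a triangle $T_i$. The *base* of $T_i$ has weight 44 and its two other edges have weight 43.

Each class becomes a *gadget*. It has a centre $c$ and several *petals*, which are triangles having only $c$ in common. A petal consists of two *spokes*, incident to $c$, and a *rim*. The petals are :

- a petal $A$, with rim of weight 44 and spokes of weight 43 ;
- a petal $B$, whose three edges have weight 40 ;
- the *ports*, with rim of weight 40 and spokes of weight 30. There is a port $P_e$ for each edge $e$ of the class, loops included, and one further port $D_1$.

If $e$ has endpoints $i,i'$ (possibly equal) and $P_e$ has rim $pp'$, we add the *connectors* $pi$ and $p'i'$, of weight 19.

The port of the first loop is also called $D_2$. Writing $d_1d_1'$ and $d_2d_2'$ for the rims of $D_1$ and $D_2$, we add a path $d_1'q_1q_2d_2'$ through two new vertices, with three edges of weight 8. Its middle edge is called $Q$ and its end edges are the *links*.

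The graph $G(H)$ has $3h+2|E(H)|+19m$ vertices. Its edges are numbered in the following order :

1. gadget by gadget, the rim of $D_1$ and then the rim of $A$ ;
2. gadget by gadget, the bases of the triangles at the first loop and at the second loop ;
3. the bases of the other triangles $T_i$ ;
4. the connectors of the loops ;
5. the remaining edges, except those of the petals $B$ ;
6. the edges of the petals $B$.

Each gadget will receive three cuts. The first is the odd-set inequality of the union of its petals. The second is a rounding of the first, and later acts as the class constraint of $R(H)$. The third moves the fractional odd cycle from $A$ to $B$, where the source rules no longer select it.

### 3.2. - The optimal solutions of the preliminary programs

Fix a gadget, and let $S$ be the vertex set of its petals. For a petal $P$, we write $x_P$ for the value of its rim and $x(P)$ for the sum over its three edges. We also write :

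- $s^A$ for the total slack at the two rim vertices of $A$ ;
- $s^B$ for the total slack at the three vertices of $B$, including $c$ ;
- $s^D$ for the total slack at the rim vertices of all the ports, and $s^Q=s_{q_1}+s_{q_2}$ ;
- $t$, $f$, $\ell$ for the total value of the port spokes, of the connectors, and of the links ;
- $u$ for the sum of $s_c$, $t$ and the two spokes of $B$. The spokes of $A$ thus sum to $1-u$.

The degree equations give :

$$\begin{aligned}2x_A&=1+u-s^A, & 2x(B)&=2+u-s^B-t,\\ 2\sum_{P\text{ port}}(1-x_P)&=t+s^D+f+\ell, & 2(1-x_Q)&=\ell+s^Q.\end{aligned}\tag{1}$$

The contribution of the gadget to $x_0$, connectors included, is

$$44x_A+43(1-u)+40x(B)+40\sum_{P\text{ port}}x_P+30t+19f+8(\ell+x_Q).$$

If there are $k$ ports, (1) shows that this equals $113+40k-\Lambda$, where

$$\Lambda=u+22s^A+20s^B+10t+20s^D+f+16\ell+4s^Q .$$

The three cuts of the gadget will be :

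$$\begin{aligned}&(C1)\qquad \kappa=s^A+s^B+s^D+f+\ell\ \ge1, &&\text{with slack }\sigma=(\kappa-1)/2\ ;\\ &(C2)\qquad \lambda=s^A+s^B+\tfrac12(t+s^D+f+s^Q)\ \ge1, &&\text{with slack }\lambda-1\ ;\\ &(C3)\qquad \nu=u+s^A\ \ge1, &&\text{with slack }(\nu-1)/2 .\end{aligned}$$

A triangle $T_i$ is *closed* if the cut $x(T_i)\le1$ is present, and *open* otherwise. A *preliminary program* consists of (CMP) together with cuts of these four types, in such a way that each gadget is in one of the following *states* :

- state 0, 1, 2 or 3 : exactly the first 0, 1, 2 or 3 of (C1), (C2), (C3) are present, and the triangles at both loops are open ;
- state 4 : as in state 3, except that the triangle at the first loop is closed ;
- state 5 : (C2) and (C3) are present, (C1) may or may not be, and the triangles at both loops are closed.

We further require that the triangles at the vertices of $H$ be open, unless every gadget is in state 5.

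**Lemma 1 :** *A feasible solution of a preliminary program is optimal if and only if the open triangles have value $\frac12$ on each edge, the closed triangles have value 1 on the base, and each gadget is as follows (edges not mentioned have value 0).*

| state | $\Lambda$ | values |
|---|---|---|
| 0 | 0 | $\frac12$ on the edges of $A$ ; 1 on the other rims and on $Q$ |
| 1 | 18 | as in state 0, but $x_{D_1}=x_{D_2}=x_Q=\frac34$ and both links are $\frac14$ |
| 2 | 20 | as in state 0, but $x_B=\frac12$ |
| 3 | 21 | $x(B)=1$ ; 1 on the other rims and on $Q$ |
| 4 | 6 | $\frac12$ on the edges of $B$, on $Q$, and on the rim and connectors of $D_2$ ; 1 on the other rims |
| 5 | 3 | $\frac12$ on the edges of $B$ ; $x_A=x_{D_1}=x_Q=1$ ; each $P_e$ has both connectors equal to some $z_e$ and rim $1-z_e$, with $\sum_e z_e=1$ |

proof : Let $T_i$ have base $bb'$, and let $F_i$ be the total value of the connectors at $i$. The triangle contributes $65-21(s_i+F_i)-22(s_b+s_{b'})$ to $x_0$.

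Suppose that $T_i$ is open. Transfer the value of each connector at $i$ to the slack of its other endpoint, and put $\frac12$ on the edges of $T_i$. This leaves every $\kappa,\lambda,\nu$ unchanged and increases $x_0$ by $2F_i+21s_i+22(s_b+s_{b'})$. This quantity must vanish at an optimum, so the edges of $T_i$ have value $\frac12$ and $F_i=0$.

We may therefore restrict attention to solutions with $f=0$ in states 0 to 3, and $f\le1$ in state 4. A closed triangle contributes at most 44, with equality only if its base has value 1.

We now bound $\Lambda$ from below. In state 0 we have $\Lambda\ge0$. In state 1, the link at $d_j'$ is at most $1-x_{D_j}=s_{d_j}+x_{cd_j}$, so that $\ell\le s_{d_1}+s_{d_2}+t$. In states 1 to 5 respectively, we then have :

$$\begin{aligned}
\Lambda-18\kappa&\ \ge\ u+4s^A+2s^B+8t+2(s^D-s_{d_1}-s_{d_2})+4s^Q,\\
\Lambda-14\kappa-6\lambda&=u+2s^A+7t+3s^D+2\ell+s^Q,\\
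\Lambda-14\kappa-6\lambda-\nu&=s^A+7t+3s^D+2\ell+s^Q,\\
\Lambda-8\lambda-\nu+3f&=13s^A+12s^B+6t+16s^D+16\ell,\\
\Lambda-2\lambda-\nu&=19s^A+18s^B+9t+19s^D+16\ell+3s^Q .
\end{aligned}$$

Hence $\Lambda$ is at least its tabulated value. Equality requires that the right-hand side vanish, that the cuts appearing on the left be tight, and that $f=1$ in state 4. Together with the degree equations, these conditions give the tabulated solutions. For instance, in state 1 they make $s_{d_1}$, $s_{d_2}$ and the two links equal, with sum $\kappa=1$.

Conversely, the tabulated solutions satisfy the cuts present and attain the bounds. All the bounds can be attained together, by taking $z_e=\frac12$ on both loops in state 5. Every optimal solution must therefore attain each of them. □

**Property 3 :** *In a preliminary program :*

*(i) the optimal value is an integer ;*

*(ii) at an optimum every cut is tight, except (C1) in state 5, where $\sigma=\frac12$ ;*

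*(iii) the lexicographically largest optimum is half-integral outside the gadgets in state 1.*

proof : (i) and (ii) are read from Lemma 1. For (iii), the edges of groups 1 to 3 are constant on the optimal set. The connectors of a loop are equal and share an apex, so they are at most $\frac12$. In the gadgets in state 5 they can all reach $\frac12$ together. They therefore do so in the lexicographic optimum, and the other $z_e$ vanish. In state 3, the first edge of $B$ takes the value 1. □

### 3.3. - The cuts, for an arbitrary optimal basis

Fix any optimal basis of a preliminary program, with the cuts written as in § 3.2. Let $y_i$ be the multiplier of the degree equation at $i$. For a gadget in state 0, 1 or 2, let $\alpha,\beta\ge0$ be the multipliers of $\kappa\ge1$ and $\lambda\ge1$, taken as zero for an absent cut.

The reduced cost of an edge $ij$ of this gadget is $y_i+y_j-w_{ij}$, less its coefficient in $\alpha\kappa+\beta\lambda$. That of a slack $s_i$ is $y_i$, less its coefficient in the same expression. The edges of $A$ are positive in these three states, so $y_c=21$ and $y=22$ at the rim vertices of $A$.

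**Lemma 2 :** *The connectors at an open triangle $T_i$ are nonbasic. The fractional cut from its base has slack $1-x(T_i)$.*

proof : The three edges are basic, so $y_i=21$ and $y_b=y_{b'}=22$. The three slacks are thus nonbasic. The column of a connector $pi$ is that of $s_p$ plus the unit vector of row $i$. Its reduced cost therefore exceeds that of $s_p$ by $21-19$, and is positive.

The row of the base is then $x_{bb'}+\frac12(s_b+s_{b'}-s_i-F_i)=\frac12$. The cut has slack $\frac12(s_b+s_{b'}+s_i+F_i-1)=1-x(T_i)$. □

**Lemma 3 :** *The fractional cut from $x_A$ in state 0 is (C1). That from $x_{D_1}$ in state 1 is (C2). That from $x_A$ in state 2 is (C3). The slacks are those given in § 3.2.*

proof : In these states all the connectors of the gadget are nonbasic, by Lemma 2. For $p\in S$, let $o_p$ be the sum of $s_p$ and of the edges leaving $S$ at $p$. Then $\kappa=\sum_{p\in S}o_p$, and every rim $pp'$ satisfies

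$$x_{cp}+o_p=x_{cp'}+o_{p'}=1-x_{pp'}.\tag{2}$$

*State 0.* Dual feasibility of the spokes gives $y\ge19$ on the rim of $B$ and $y\ge9$ on the rims of the ports. Hence all the slacks in $S$ are nonbasic. So are the links, since they have weight 8 and $y_{q_j}\ge0$.

The basic columns meeting the rows of $S$ are thus edges inside $S$. They meet no other row, so there are exactly $|S|$ of them. They include the edges of $A$ and all the rims. Each petal other than $A$ has a basic spoke, since otherwise two rows of the basis would be equal. By counting, it has exactly one, say $cp$.

By (2), the two spokes of this petal sum to $2x_{cp'}+o_{p'}-o_p$, an expression in nonbasic variables. Substituting these sums for the spokes in $u$, in the equation $2x_A=1+u-s^A$, gives the row of $x_A$. Its coefficients are $\pm\frac12$ on the variables of $\kappa$ and integers elsewhere, and $\varphi=\frac12$. The cut is (C1).

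*State 1.* The variables $s_{d_j}$, $x_{D_j}$ and the links are positive. This gives in turn $y_{d_j}=\alpha$, $y_{d_j'}=40-\alpha$ and $y_{q_j}=2\alpha-32$. Since $x_Q>0$, we obtain $\alpha=18$, $y_{d_j'}=22$ and $y_{q_j}=4$.

It follows that $y\ge18$ on $S$, so the port spokes have reduced cost at least $21+18-30$ and are nonbasic. As before, $y\ge19$ on the rim of $B$. Hence $\sigma$, the $s_{d_j'}$, the $s_{q_j}$ and the slacks in $s^A$ and $s^B$ are nonbasic.

Every port other than $D_1,D_2$ has a rim vertex $p'$ with $y_{p'}\ge20$, so that $s_{p'}$ is nonbasic. For $D_2$, take $p'=d_2'$. Let $r_{p'}$ be the sum of $s_{p'}$ and the connector at $p'$, and let $p$ be the other rim vertex.

We now express $\kappa$. By (2), the port $D_1$ contributes $2(1-x_{D_1})-x_{cd_1}-x_{cd_1'}$, and every other port contributes $2o_{p'}+x_{cp'}-x_{cp}$. Here $o_{p'}=r_{p'}$, except that for $D_2$ we must add the link

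$$x_{q_2d_2'}=1-x_{D_1}-x_{cd_1'}-s_{d_1'}+s_{q_1}-s_{q_2}.$$

Therefore $1+2\sigma=\kappa=4(1-x_{D_1})+Y$, where

$$Y=s^A+s^B-x_{cd_1}-3x_{cd_1'}-2s_{d_1'}+2s_{q_1}-2s_{q_2}+\sum_{\text{ports}\ne D_1}(2r_{p'}+x_{cp'}-x_{cp}).$$

All the variables in $Y$ are nonbasic, so the row is $x_{D_1}+\frac12\sigma-\frac14Y=\frac34$. On rounding down, the variables with positive coefficient in $Y$ get $m_k=-1$ and all the others get $m_k=0$. By Property 2, the slack of the cut is

$$-x_{D_1}+s^A+s^B+s_{q_1}+\sum_{\text{ports}\ne D_1}(r_{p'}+x_{cp'})=s^A+s^B+\sum_{P\text{ port}}(1-x_P)+(1-x_Q-\ell)-1 .$$

By (1), this equals $\lambda-1$.

*State 2.* The rim of $B$ and the slacks at its two ends are positive, so $y=\alpha+\beta=20$ at these ends. Hence $s_c$ and the spokes of $B$ have reduced cost 1, and the slacks in $s^A$ have reduced cost 2.

From $y_{q_1}+y_{q_2}=8$ and $y_{q_j}\ge\beta/2$ we get $\beta\le8$, so $\alpha\ge12$. At a rim vertex $p$ of a port we have $y_p\ge\alpha+\beta/2$. The spoke $cp$ thus has reduced cost $21+y_p-30-\beta/2\ge3$.

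All the variables in $u$ and $s^A$ are therefore nonbasic. The row is $x_A+\frac12(s^A-u)=\frac12$, and the cut is (C3). □

**Theorem 1 :** *Every run on $G(H)$ begins with the same $5m+h$ cuts. After them, all the gadgets are in state 5 and all the triangles $T_i$ are closed.*

proof : In the rows of Lemmas 2 and 3, no coefficient has fractional part above $\varphi$. The only cut slack which occurs in them is $\sigma$, with coefficient $\frac12$. The two versions of the algorithm therefore derive the same cuts from these rows.

We follow the run by induction, using Lemma 1 and Property 3. The variable $x_0$ is integer throughout, and no cut can be discarded except (C1) in state 5.

Suppose that the first $j-1$ gadgets are in state 3 and the others in state 0. The first fractional variable is $x_A$ in gadget $j$, and its cut brings this gadget to state 1. The first fractional variable is then its $x_{D_1}$, which leads to state 2. Then it is its $x_A$ again, which leads to state 3.

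From state 3 onwards, $x_A=x_{D_1}=1$. So, once all the gadgets have reached state 3, the first fractional variable is always the first base of an open triangle. The triangles are thus closed in the order of their numbering.

Rule (L) makes the same choices as rule (F). Indeed all values are half-integral, except when a gadget is in state 1, and then $x_{D_1}=\frac34$ has the largest fractional part. □

## 4. - THE LOWER BOUND

### 4.1. - Every run contains a refutation

Consider a system of affine inequalities in $z$, each written in the form "$\,\cdot\ge0$". An equation counts as two inequalities, and $1\ge0$ is always included.

An inequality $g\ge0$ is a *split cut* for the system if there are an affine function $\pi$, integer at integer points, and a number $\mu\ge0$, such that $g+\pi$ and $g+\mu(1-\pi)$ are nonnegative combinations of the left-hand sides. At an integer point we have $\pi\le0$ or $\pi\ge1$, so these two combinations together imply $g\ge0$.

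A *refutation of length $L$* adds $L$ split cuts in succession and ends with a system which has no real solution.

**Theorem 2 :** *Suppose that $H$ has no rainbow matching. If a run on $G(H)$ terminates after $L$ cuts, then $R(H)$ has a refutation of length at most $L$.*

proof : Let $V^*$ be the optimal value after the cuts of Theorem 1. Consider the subsequent iterations, for as long as the value remains $V^*$. By induction, the current program contains all the cuts (C2), (C3) and $x(T_i)\le1$. Indeed its solution is then described by Lemma 1, so these cuts are tight and are kept.

Call *reserved* the edges of the petals $B$ and the slacks $\sigma$. They have value $\frac12$ in all these iterations. Consequently the run cannot stop at the value $V^*$, and **no reserved variable is nonbasic**.

The numbers $z_e$ of Lemma 1 are not all integers. Otherwise they would vanish on the loops, where $2z_e\le1$, and would define a rainbow matching. Some port therefore has a fractional rim and a fractional connector with sum 1. One of the two has fractional part at least $\frac12$, and both precede the reserved variables. Under either rule, **no reserved variable is a source**.

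For an arbitrary real vector $z$ indexed by the edges of $H$, extended by 0 on the loops, define a point $x(z)$ as follows :

- the connectors of $P_e$ have value $z_e$ and its rim has value $1-z_e$ ;
- the bases, the edges $Q$, and the rims of $A$ and $D_1$ have value 1 ;
- the edges of $B$ have value $\frac12$, and all other edges have value 0.

The equations define $x_0$ and all the slacks at this point. Every variable thus becomes an affine function of $z$, and every tableau row becomes an identity in $z$.

The slack at an apex $i$ becomes $1-z(\omega(i))$, and the other vertex slacks vanish. The slacks of (C3) and of the triangle cuts vanish. In gadget $j$, the slack of (C2) becomes $z(E_j)-1$, while $\sigma$ becomes $z(E_j)-\frac12$. Finally,

$$x_0=V^*-2\sum_j\big(z(E_j)-1\big).$$

So all the unreserved variables listed here have integer coefficients as functions of $z$. Apart from $x_0$, each is also a nonnegative combination of the left-hand sides of $R(H)$.

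Now take the cuts generated at the value $V^*$, in order. For each of them, the expression $\pi$ of Property 2 involves only unreserved variables. In the mixed-integer version it involves no cut slack. In the fractional version, each new slack equals $-\pi$ and so has integer coefficients in $z$, by induction. In both cases $\pi$ is integer at integer $z$. By Property 2, the cut, read as an inequality in $z$, is a split cut for $R(H)$ and the previous cuts.

Since the run terminates, it reaches a first program whose value is below $V^*$. If a real $z$ satisfied $R(H)$ and all these split cuts, $x(z)$ would be feasible for that program, with value $V^*$. This is impossible, so the split cuts form a refutation. □

**Remark**

Suppose instead that $H$ has a rainbow matching $z^*$. The same proof shows that $x(z^*)$ stays feasible until a reserved source is first selected. At that moment the current $z_e$ are integers, and so form a rainbow matching. Every terminating run on $G(H)$ thus solves the rainbow matching problem along the way, and this problem is NP-complete by the construction in § 4.2. DISSER and SKUTELLA (2019) found a phenomenon of this kind for the simplex method.

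### 4.2. - Rainbow matching problems without short refutations

A *monotone real circuit* is a circuit whose gates compute nondecreasing real functions of at most two arguments.

**Theorem 3** (PUDLÁK 1997 ; stated in this form in GLÄSER and PFETSCH 2023, Theorem 2) : *Let $k=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. Suppose that a monotone real circuit reads the $\binom n2$ edge indicators of a graph on $n$ vertices, outputs 1 on graphs with a $k$-clique, and outputs 0 on $(k-1)$-colourable graphs. Then it has $2^{\Omega((n/\log n)^{1/3})}$ gates.*

The passage from refutations to circuits is due to PUDLÁK, and to DASH (2010) for split cuts. The version below follows the argument of HRUBEŠ (2013) and FILMUS, HRUBEŠ and LAURIA (2016). We include it because our system has a different form from theirs.

**Lemma 4 :** *For all large $n$ there is a graph $H_n$ with $O(n^2\log n)$ vertices and edges, of degree at most 2 and with classes of at most 3 edges, which has no rainbow matching and for which every refutation of $R(H_n)$ has length $2^{\Omega((n/\log n)^{1/3})}$.*

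proof : *The formula.* Let $\mathbf p=(p_{ij})$ be the edge indicators.

The formula $\Phi_1$ has the clauses $\bar\xi_i\vee\bar\xi_j\vee p_{ij}$, together with clauses expressing $\sum_i\xi_i\ge k$. It is satisfiable for a given $\mathbf p$ exactly when the graph has a $k$-clique, and $\mathbf p$ is never negated in it. The formula $\Phi_2$ states that $n$ numbers, written in binary, form a proper $(k-1)$-colouring of the graph.

The counting and colouring conditions have Boolean circuits of size $O(n^2\log n)$. With one new variable per gate, $\Phi_1$ and $\Phi_2$ have $O(n^2\log n)$ clauses of at most three literals, and share only the variables $\mathbf p$. Their conjunction is unsatisfiable.

*The graph.* Order the occurrences of each variable cyclically. For each occurrence $i$, with predecessor $i-1$, create four vertices $a_i,b_i^+,b_i^-,b_i^0$ and three edges :

- $e_i^+=a_ib_i^+$ and $e_i^-=a_{i-1}b_i^-$ ;
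- $e_i^0$, joining $b_i^0$ to $b_i^+$ if the occurrence is negated, and to $b_i^-$ otherwise.

Each pair $\{e_i^+,e_i^-\}$ is a class, and the edges $e_i^0$ of each clause form a class.

The constraint at $a_i$ gives $z(e_i^+)\le z(e_{i+1}^+)$, so $z(e_i^+)$ is the same for all the occurrences of a variable. An edge $e_i^0$ can be chosen only if its literal is true for these values. A rainbow matching would thus satisfy $\Phi_1\wedge\Phi_2$, so none exists.

*The circuit.* Take a refutation of length $L$. For every occurrence $i$ of a variable $\xi$, substitute $\xi$ for $z(e_i^+)$ and $1-\xi$ for $z(e_i^-)$. Apart from bounds and trivial inequalities, the system now says that $z(e_i^0)$ is at most its literal, and that these values sum to 1 in each clause.

It splits into two systems $\Sigma_1(\mathbf p,\mathbf q)$ and $\Sigma_2(\mathbf p,\mathbf r)$, with $\mathbf q$ and $\mathbf r$ disjoint, where the bounds on $\mathbf p$ are placed in $\Sigma_2$. For a 0-1 vector $\mathbf p$, the system $\Sigma_j$ has a 0-1 solution exactly when $\Phi_j$ is satisfiable. Each inequality of $\Sigma_1$ contains at most one variable of $\mathbf p$, and with a positive coefficient.

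Build up all nonnegative combinations two terms at a time, including a final one which gives $-1\ge0$ by Farkas' lemma. We obtain $O((L+n^2\log n)^2)$ lines. Each belongs to $\Sigma_1$ or $\Sigma_2$, or follows on 0-1 points from two earlier lines.

Write a line as $\psi(\mathbf q)\le\chi(\mathbf p,\mathbf r)$, with $\psi$ linear and $\chi$ affine. We associate with it a gate $J(\mathbf p)$ such that, on 0-1 points,

$$\Sigma_1(\mathbf p,\mathbf q)\ \Rightarrow\ \psi(\mathbf q)\le J(\mathbf p),\qquad\qquad \Sigma_2(\mathbf p,\mathbf r)\ \Rightarrow\ J(\mathbf p)\le\chi(\mathbf p,\mathbf r).\tag{3}$$

For a line of $\Sigma_1$, take $J=\chi$. For a line of $\Sigma_2$, take $J=0$. For a line which follows from $\psi_1\le\chi_1$ and $\psi_2\le\chi_2$, take

$$J=\max\{\psi(\mathbf q)\ :\ \mathbf q\text{ is 0-1},\ \psi_1(\mathbf q)\le J_1,\ \psi_2(\mathbf q)\le J_2\}.$$

The maximum of the empty set is taken to be a constant below all the values of $\psi$ and $\chi$ on 0-1 points. Then $J$ is a nondecreasing function of $J_1$ and $J_2$.

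The first part of (3) is immediate by induction. For the second, a maximizing $\mathbf q$, if there is one, satisfies both premises at $(\mathbf p,\mathbf r)$, hence also the conclusion.

At the last line, (3) gives $J\ge0$ for graphs with a $k$-clique and $J\le-1$ for $(k-1)$-colourable graphs. After one more threshold gate, Theorem 3 applies and gives the bound on $L$. □

### 4.3. - The main result

**Theorem 4 :** *For infinitely many $N$ there is a simple graph on $N$ vertices, of degree at most 16, with weights in $\{8,19,30,40,43,44\}$, and a numbering of its edges, such that every run of Algorithm 1 generates at least*

$$2^{\Omega\left(N^{1/6}/\sqrt{\log N}\right)}$$

*cuts. This holds for both versions, for both rules (F) and (L), for every choice of optimal bases, and for every way of discarding cuts with positive slack.*

proof : Take $G(H_n)$. A gadget has at most 8 petals, which gives the degree bound. By Theorem 2 and Lemma 4, a run either never stops or generates $2^{\Omega((n/\log n)^{1/3})}$ cuts. Since $n\le N=O(n^2\log n)$, we have $n/\log n=\Omega(N^{1/2}/\log^{3/2}N)$. □

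**Remark**

The lexicographic choice in step (b) was used only through Property 3 (iii), and only for rule (L). With rule (F), Theorem 4 therefore holds when step (b) returns any optimal basic solution whatever.

The exponent $1/6$ comes from Theorem 3 and the size of the formulas, since the reduction of Theorem 2 has linear size. We do not claim that it is the best possible.

## 5. - AN EXAMPLE FOR ARBITRARY SOURCE RULES

Theorem 4 fixes the source rule and leaves the bases free. We now fix the bases and leave the source rule free. The *corner polyhedron* of a basis (GOMORY 1969) is the convex hull of the integer solutions of the equations when only the nonbasic variables are required to be nonnegative.

**Theorem 5 :** *For every $n\ge1$ there is a graph with $N=6n+5$ vertices and integer weights at most $2\cdot3^{n+1}$ with the following property. For a suitable sequence of optimal bases, the fractional version of Algorithm 1 performs at least $2^n$ iterations, whatever the numbering and whatever the source rule. The same holds if all the facets of the corner polyhedron are added at each iteration.*

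proof : The graph consists of :

- a triangle with a vertex $c$, the edges $g_kg_k'$ $(0\le k\le n)$, and the edge $cg_0$ ;
- for $1\le i\le n$, the edges $g_{i-1}'g_i$ and $g_{i-1}g_i'$, a square $p_ip_i'q_iq_i'$, and the edge $g_n'p_i$.

Let $y^0$ equal 0 at the vertices $q_i$ and $3^{n+1}$ elsewhere. The weight of an edge is the sum of $y^0$ over its ends, lowered by $3^i$ for the three edges $g_{i-1}'g_i$, $p_i'q_i$ and $q_i'p_i$.

Order the subsets $I$ of $\{1,\dots,n\}$ by the value of $\sum_{i\in I}2^i$. Let $S_I$ be the odd set made of the triangle, all the $g_k,g_k'$, and the $p_i,p_i'$ with $i\notin I$. Let $\kappa_I$ be the sum of the slacks in $S_I$ and of the edges leaving $S_I$. The odd-set inequality of $S_I$ is $\kappa_I\ge1$, with slack

$$\sigma_I=\tfrac12(\kappa_I-1)=\tfrac12(|S_I|-1)-x(\text{edges inside }S_I).\tag{4}$$

For $i\in I$, put $I_i=\{1,\dots,i-1\}\cup\{j\in I: j>i\}$. This set precedes $I$. Suppose that all the cuts present belong to sets preceding $I$, and that they include those of the $I_i$. We exhibit an optimal basis from which the only cut is that of $I$.

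*Primal solution.* Put $\frac12$ on the triangle and on the squares with $i\in I$. Put 1 on the $g_kg_k'$, and on $p_ip_i'$ and $q_iq_i'$ for $i\notin I$. Then $\kappa_J=|I\setminus J|$ for every $J$. This is at least 1 if $J$ precedes $I$, and equals 1 for $J=I_i$.

*Dual solution.* Give the cut $\kappa_{I_i}\ge1$ the multiplier $3^i$, and the other cuts the multiplier 0. Let $\Theta_k=\sum_{i\in I,\,i\le k}3^i$, so that $2\Theta_k<3^{k+1}$. Starting from $y^0$, add $\Theta_k$ at $g_k'$ and subtract it at $g_k$. For $i\notin I$, add $\Theta_{i-1}$ at $p_i'$ and subtract it at $p_i$.

The cuts whose odd set contains $p_i$ have total multiplier $3^i$ if $i\in I$, and $\Theta_{i-1}$ otherwise. The reduced costs are therefore :

| | $g_{i-1}'g_i$ | $g_{i-1}g_i'$ | $g_n'p_i$ | $p_i'q_i$ | $q_i'p_i$ |
|---|---|---|---|---|---|
| $i\in I$ | 0 | $3^i$ | $3^i$ | 0 | 0 |
| $i\notin I$ | $3^i$ | 0 | 0 | $3^i$ | $3^i-2\Theta_{i-1}$ |

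The other edges and the slacks $s_{q_i}$ have reduced cost 0. The other vertex slacks have reduced cost at least $3^{n+1}-2\Theta_n>0$. The two solutions are complementary, hence optimal.

*The basis.* Declare basic the variables of zero reduced cost. They are $N+|I|$ edges and vertex slacks, together with all but $|I|$ of the cut slacks, so their number is that of the equations. All the variables in $\kappa_I$ are nonbasic. We claim that each basic variable is an affine function, with integer coefficients, of the nonbasic variables and of $\sigma_I$.

Outside the triangle and the squares with $i\in I$, the basic edges form a tree rooted at $c$, together with the isolated edges $q_iq_i'$. The degree equations, read from the leaves, prove the claim for these edges and for the $s_{q_i}$ with $i\notin I$.

Next put $\delta_j=1-x_{p_jp_j'}-x_{g_n'p_j}$. For $i\in I$, (4) gives

$$\sigma_{I_i}=\sigma_I+\delta_i-\sum_{j<i,\ j\notin I}\delta_j .$$

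This proves the claim for $x_{p_ip_i'}$. The degree equations then give it for the rest of this square and for $s_{q_i}$.

Finally, (4) gives the claim for the total value of the triangle, and the degree equations give it for each of its edges. The remaining cut slacks are integer functions of the edges. The claim is proved.

Since $\sigma_I=\frac12(\kappa_I-1)$, the basic variables are determined by the others, so we do have a basis. All nonbasic reduced costs are positive, so the optimum is unique and the numbering plays no role.

By the claim, every fractional row, including that of $x_0$, has fractional part $\frac12$ on its right-hand side and on the variables of $\kappa_I$, and 0 elsewhere. Its cut is $\sigma_I\ge0$. Likewise, the integer points of the corner polyhedron are those with integer nonbasic values and $\kappa_I$ odd. Its only facet besides nonnegativity is $\kappa_I\ge1$.

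Starting from $I=\emptyset$, the run therefore goes through all $2^n$ subsets. Discarding does not interfere, because $J\setminus I_i=\{i\}$ for every $J$ after $I_i$ and up to $I$. The cut of $I_i$ thus stays tight for as long as it is needed. □

On the graphs of Theorems 4 and 5, the procedure of MINOUX needs $O(N^2)$ cuts. These theorems show that Algorithm 1 cannot reach a polynomial bound through the choice of bases alone, nor, in its fractional version, through the choice of source rows alone. They do not cover implementations which choose both together, or which discard tight cuts.
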